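# On the Number of Temperatures Needed by Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of $\ell_1$ regularized AdaBoost is a free energy minimization whose temperature $T$ must be tuned. We determine the worst-case cost of solving it at all temperatures. With $N$ binary weak classifiers, the exact solution can change its active set $N^{\Theta(N)}$ times, although only $2^N$ active sets exist. With $M$ examples and accuracy $\varepsilon$, a grid search needs $\Theta(\sqrt{\log M/\varepsilon})$ solutions, whereas interpolation needs $\Theta(\sqrt{\log\log M/\varepsilon})$; both counts saturate at $1/\varepsilon$. This saving disappears under Tsallis entropy. Finally, we give a nested version of column generation that makes an optimal number of weak-learner calls. A fixed range of temperatures costs $\Theta(\varepsilon^{-3/2})$ calls, against $O(\varepsilon^{-1})$ for one temperature. The entire path, however, has the same worst-case cost as its zero-temperature end.

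## 1 Introduction

Shen and Li [1] showed that the dual of $\ell_1$ regularized AdaBoost (AdaBoost$_{\ell1}$) is LPBoost with an entropy term, whose coefficient $T$ acts as a temperature. Generalized hinge losses lead in the same way to Tsallis entropy. Their column generation algorithm, AdaBoost-CG, solves the problem for one $T$. They close by noting a drawback: a single run of stage-wise AdaBoost offers every stopping time for validation, but AdaBoost-CG must be retrained for each candidate temperature. We ask *how much of this retraining is unavoidable*.

The cost of one temperature is well understood. Accuracy $\varepsilon$ takes $O(1/(T\varepsilon))$ weak-learner calls, which gives $O(\log M/\varepsilon^2)$ for margin maximization [2], [3], [4]. Klein and Young [5] proved the latter bound optimal.

Regularization paths have mostly been studied for other models. The exact path can be exponentially long for support vector machines [6]. For the Lasso, its worst-case length is $(3^N+1)/2$, and no sign pattern occurs twice [7]. Dubiner et al. [8] track the exact path of a maximum entropy problem with coordinate-wise constraints. For approximate paths, Giesen et al. obtained $O(1/\varepsilon)$ solutions [9] and later the optimal order $1/\sqrt\varepsilon$ [10]; see also [7], [11]. The constants in those bounds depend on the data or on the parameter range. They also leave open whether neighboring solutions can share their weak classifiers, as warm starts try to do. Freund et al. [12] give one such scheme for the Lasso, with a guarantee averaged over a grid.

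This paper makes three contributions.

1. We show that the exact path of AdaBoost$_{\ell1}$ has $N^{\Theta(N)}$ transitions in the worst case. Unlike the Lasso path, it returns to earlier active sets.
2. We find the number of solutions needed to cover all $T\ge0$, up to constant factors in both $M$ and $\varepsilon$. We do so with and without interpolation, for Shannon and Tsallis entropy.
3. We show that covering all $T\ge T_0$, where $\varepsilon/\log M\le T_0\le 1/100$, takes
$$\Theta\left(\frac1{T_0\varepsilon}\sqrt{\frac{\min\{1,T_0\log M\}}{\varepsilon}}\right)$$
weak-learner calls. The lower bound holds for every algorithm, so warm starts cannot improve the order.

We write $L=\log M$, $\Delta_n$ for the probability simplex, $\langle v\rangle$ for the average entry of a vector, and $x_+=\max\{x,0\}$. Throughout, $M\ge16$ and $\varepsilon$ is below a small constant. Constants are absolute, except that they may depend on the Tsallis index $q$. The lower bounds in Sections 3.3–3.5 assume $M\ge\varepsilon^{-20}$. Some such condition is necessary, since $M$ examples distinguish at most $2^M$ weak classifiers.

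Section 2 fixes the optimization problems. Section 3 contains the results and their proofs, and Section 4 discusses their limits.

## 2 Boosting at Temperature $T$

Let $A\in\{\pm1\}^{M\times N}$ have entries $A_{ij}=y_ih_j(x_i)$. For $w\in\Delta_N$, the vector $Aw$ lists the normalized margins. For $u\in\Delta_M$, the *edge* of column $j$ is $(u^\top A)_j$. Define
$$f(w,T)=\min_{u\in\Delta_M}\{u^\top Aw+TR(u)\},\qquad F(T)=\max_{w\in\Delta_N}f(w,T).\tag{1}$$
For $T>0$ we call the minimizer $u$ the *Gibbs weights* of the margin vector.

Unless stated otherwise, $R(u)=\sum_iu_i\log(Mu_i)$. Then
$$u_i\propto e^{-(Aw)_i/T},\qquad f(w,T)=-T\log\langle e^{-Aw/T}\rangle .$$
Maximizing $f$ is AdaBoost$_{\ell1}$, and $F(T)-TL$ is the value of the entropy regularized LPBoost dual in [1].

The Tsallis case is $R_q(u)=(\langle(Mu)^q\rangle-1)/(q-1)$ with fixed $q>1$. Put $p=q/(q-1)$. Dualizing the constraint $\sum_iu_i=1$ gives the generalized hinge loss
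$$f(w,T)=\max_\varrho\Big\{\varrho-(p-1)T-T^{1-p}\big\langle((\varrho-Aw)_+/p)^p\big\rangle\Big\},\tag{2}$$
with $Mu=((\varrho-Aw)_+/(pT))^{p-1}$ at the optimal $\varrho$.

Let $R_{\max}$ be the maximum of the regularizer and $\Lambda=\log(2+R_{\max})$. Thus $\Lambda=\Theta(\log\log M)$ for Shannon entropy, and $\Lambda=\Theta(\log M)$ for Tsallis entropy.

**Definition 2.1.** A vector $w\in\Delta_N$ is *$\varepsilon$-optimal* at $T$ if $f(w,T)\ge F(T)-\varepsilon$. A subset of $\Delta_N$ is an *$\varepsilon$-grid* if it contains an $\varepsilon$-optimal vector for every $T\ge0$. It is an *$\varepsilon$-basis* if its convex hull does.

This is the accuracy certified by the stopping test of AdaBoost-CG. The *octaves* are the intervals $[T,2T]$ with $T=2^{-i}/\varepsilon$, $i\ge1$, down to the first $T\le\varepsilon/(2R_{\max})$. We write $F'$ for the right derivative.

**Lemma 2.1.** *The following hold for either entropy.*

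*(a) $f$ is jointly concave, nondecreasing in $T$, and takes values in $[-1,1]$. The function $F$ is concave, nondecreasing and continuous.*

*(b) A $\delta$-optimal vector at the lowest (highest) octave endpoint is $(\delta+\varepsilon/2)$-optimal at all lower (higher) temperatures.*

*(c) $TF'(T)\le\min\{2,TR_{\max}\}$, and*
$$\sum_{\text{octaves }[T,2T]}\Big(1+\sqrt{TF'(T)/\varepsilon}\Big)=O\big(\Lambda+\sqrt{\Lambda/\varepsilon}\big).$$

*(d) There is an $\varepsilon$-grid of size at most $1+2/\varepsilon$.*

*Proof.* In (1), $f$ is a minimum of linear functions of $(w,T)$. The regularizer is bounded, nonnegative, and zero at the uniform distribution. This gives (a).

Since $x^q-x\ge(q-1)x\log x$, we have $R_q\ge R$. Pinsker's inequality therefore gives, in both cases,
$$\langle Aw\rangle-\tfrac1{2T}\le f(w,T)\le\langle Aw\rangle.$$
Also $f(w,0)\le f(w,T)\le f(w,0)+TR_{\max}$. These bounds imply (b).

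By concavity, $TF'(T)\le F(T)-F(0)$, which is the first claim of (c). Likewise,
$$TF'(T)\le2\big(F(T)-F(T/2)\big)\le2/T.$$
Hence the square roots with $T<1/R_{\max}$ or $T>1$ sum geometrically to $O(\varepsilon^{-1/2})$. There are $O(\Lambda)$ other octaves, and their values $TF'(T)$ sum to at most $4$. By Cauchy–Schwarz their square roots contribute $O(\sqrt{\Lambda/\varepsilon})$. The total number of octaves is $O(\Lambda+\log(1/\varepsilon))$, so (c) follows.

For (d), take an optimal vector at the first temperature where $F$ reaches $F(0)+k\varepsilon$, for each $k\ge0$ for which this happens. By monotonicity it stays $\varepsilon$-optimal until the next such temperature. ∎

## 3 The Temperature Path of Boosting Algorithms

### 3.1 AdaBoost$_{\ell1}$ can have more transitions than active sets

The exponential loss is strictly convex in the margins. The optimal margins and their Gibbs weights are therefore unique for $T>0$. Let the *active set* $S(T)$ consist of the columns of largest edge. A *transition* is a temperature at which $S$ is not locally constant.

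For the mean–variance surrogate AdaBoost-QP of [1], the optimality conditions for a given active set are linear in $(w,T)$. Each active set occupies one interval, so that path has at most $2^N$ pieces. The exponential loss behaves differently.

**Theorem 3.1.** *For an absolute constant $C$, every training set has at most $(CN)^N$ transitions. For all large $N$, there is a training set with at least $N^{N/21}$ transitions.*

The lower bound nests oscillations, as in [6], [7]. To get past an exponential count, each level must multiply the oscillations by $\Omega(N)$ while using only $O(1)$ variables. We achieve this by letting all levels share their auxiliary variables. The use of Hadamard matrices to obtain large coefficients from signs is inspired by Alon and Vu [13].

*Proof of the upper bound.* Use unnormalized weights $w\ge0$ with $\sum_jw_j=1/T$, and put $t_j=e^{2w_j}$. Then $u_i\propto\prod_{j:A_{ij}=-1}t_j$.

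A nonzero $w\ge 0$ is optimal at its own temperature with active set $S$ exactly when it vanishes off $S$, and the edges are equal on $S$ and smaller elsewhere. These are sign conditions on at most $2N$ polynomials in $t$, each of degree at most $N$.

The sign conditions of $s\ge k$ polynomials of degree at most $d$ in $k$ variables have $(O(sd/k))^k$ connected components in total [14]. Since $T$ is continuous in $t$, the set $\{T:S(T)=S\}$ is a union of $(O(N))^N$ intervals. Now sum over $S$. ∎

*Proof of the lower bound.*

**Step 1: an oscillating convex program.** Let $m$ be a large power of two. Put $n=m/4$, $D=n-1$, $h_1=1/D$ and $h_{k+1}=h_k/(mD)$. For $\theta\in[0,1]$, consider $a,b,d\in\mathbb R^m_{\ge0}$ subject to
$$a_1+b_1\ge\theta,\qquad a_k+b_k=d_{k-1}\ \ (k\ge2),\qquad md=a-b.$$
We minimize $\sum_{l=1}^nE_l$, where
$$E_l=\sum_{k=1}^m\Big[\big(a_k-\lfloor l/2\rfloor h_k\big)_++\big(b_k-\lfloor (l-1)/2\rfloor h_k\big)_+\Big].$$
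On successive intervals of length $h_k$, the cost of $a_k$ has slopes $1,3,5,\dots$, and the cost of $b_k$ has slopes $2,4,6,\dots$. Both are capped at $n$.

Let $V_k(z)$ be the least cost of levels $k,\dots,m$ given $a_k+b_k=z\ge0$, and put $V_{m+1}=0$. For $k\le m$, the function $V_k$ is convex, with $V_k(0)=0$ and $V_k(z)\ge z$. It is therefore strictly increasing. It is $n$-Lipschitz, because increasing $a_k$ and $b_k$ equally leaves later levels unchanged. In particular, $a_1+b_1=\theta$ at an optimum.

For $z\in[0,Dh_k]$, the cheapest split at level $k$ alone fills the intervals in order of slope. Moving an amount $t$ away from this split raises the cost of that level by at least $t$. It changes $d_k$ by $2t/m$, which saves at most $2nt/m=t/2$ later. Thus this split is the unique optimum.

As $z$ crosses $[0,Dh_k]$, the output $d_k$ moves $D$ times between $0$ and $h_k/m=Dh_{k+1}$. By induction, at $\theta_i=i/D^m$,
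$$d_m=0\quad(i\text{ even}),\qquad d_m=h_m/m\quad(i\text{ odd}).\tag{3}$$

**Step 2: coefficients in $\{0,\pm1\}$.** Let $Q$ be an $m\times m$ Hadamard matrix. Replace $md=a-b$ by $g=Qd$ and $Q^\top g=a-b$.

Introduce variables $e_l\ge E_l$. To express this linearly, require $e_l$ to dominate every subset sum of the $2m$ affine functions whose positive parts form $E_l$.

Finally, put $o_0=\sum_le_l$, and impose $o_i=o_i'$ and $o_i+o_i'=o_{i-1}$ for $1\le i\le r$. Minimizing $o_r$ is a linear program with coefficients in $\{0,\pm1\}$ and a unique solution. Its value is $2^{-r}V_1(\theta)$.

We need a stability estimate. Suppose that a point violates each constraint by at most $s\ge0$. Then $d=(a-b)/m+O(s)$ entrywise, and so $a-b\ge-O(ms)$. Starting with $\tilde d_0=\max\{\theta,a_1+b_1\}$, let $\tilde b_k$ be the projection of $b_k$ onto $[0,\tilde d_{k-1}/2]$, and put
$$\tilde a_k=\tilde d_{k-1}-\tilde b_k,\qquad \tilde d_k=(\tilde a_k-\tilde b_k)/m.$$
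The repaired point is feasible for Step 1. An input error $\zeta$ at one level changes $a_k,b_k$ by $O(\zeta+ms)$ and produces an output error $O(\zeta/m+s)$. All the $a_k,b_k$ therefore change by $O(ms)$, whence $o_0\ge V_1(\theta)-O(m^3s)$.

Since $o_i\ge o_{i-1}/2-s$, a suitable $r=O(\log m)$ gives
$$o_r\ge2^{-r}V_1(\theta)-3s.\tag{4}$$

Add four variables $\xi_1,\dots,\xi_4$ and one dummy variable. Let $x$ collect all $N'\le5m$ variables, and substitute $\theta=\sum_jx_j$. Write every constraint as $\phi(x)\ge0$, splitting equalities in two and including the trivial constraint $0\ge0$. Let $\Psi(x)$ be the minimum of the affine functions
$$\phi(x)+\xi_c\quad(\text{all }\phi,\ c=1,\dots,4),\qquad -o_r-\xi_1-\xi_2-\xi_3-\xi_4.$$
All coefficients remain in $\{0,\pm1\}$, including those of $a_1+b_1+\xi_c-\sum_jx_j$.

On the hyperplane $\sum_jx_j=\theta$, the dummy variable leaves all the others free. Maximizing over $\xi$ gives $-(o_r+4s)/5$, where $s$ is the largest violation, and the maximizing $\xi$ is unique. By (4), $\Psi$ has a unique maximizer $x(\theta)$ on this hyperplane, and it satisfies (3).

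**Step 3: a training set.** Choose a shift $W$ whose $d_m$-coordinate is $-h_m/(2m)$. Make its other coordinates so large that each $W+x(\theta_i)$ has positive sum and is positive in all those coordinates. Up to an additive constant,
$$\Psi(w-W)=\min_k(B_kw-c_k),$$
with rows $B_k\in\{0,\pm1\}^{N'}$ and $c_k\ge0$. Repeat row $k$ exactly $\lceil e^{\lambda c_k}\rceil$ times. As $\lambda\to\infty$, the concave function
$$-\lambda^{-1}\log\sum_k\lceil e^{\lambda c_k}\rceil e^{-\lambda B_kw}$$
converges uniformly to this minimum. Its maximizers on the hyperplane $\sum_jw_j=\sum_jW_j+\theta_i$ therefore exist for large $\lambda$ and converge to $W+x(\theta_i)$.

Fix a large $\lambda$ and put $1/T_i=\lambda(\sum_jW_j+\theta_i)$. For odd $i$ these maximizers are positive. After scaling by $\lambda$ they solve AdaBoost$_{\ell1}$ at $T_i$, so column $d_m$ is active.

For even $i$ they are negative in coordinate $d_m$ and positive elsewhere. They are thus exactly the optima when that one sign constraint is dropped. If column $d_m$ were active, a nonnegative optimum would also satisfy the optimality conditions of this relaxed problem, a contradiction. So the column alternates between active and inactive.

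It remains to remove the zeros. Double every column. Replace each row by one row for every $\sigma\in\{\pm1\}^{N'}$, repeating nonzero entries and turning a zero in column $j$ into $(\sigma_j,-\sigma_j)$. The loss of an original row becomes its old loss at $w+w'$, multiplied by $2^{N'}\prod\cosh(w_j-w_j')$, where the product runs over its zeros. Equal splitting is thus optimal, and both copies of a column inherit its edge.

Choose $N/20<m\le N/10$ and pad with duplicate columns. There are at least $D^m/2\ge N^{N/21}$ transitions for large $N$. ∎

### 3.2 The margin variance sets the cost of grid search

We now allow an error $\varepsilon$. The next lemma tells us how long a fixed classifier stays useful.

**Lemma 3.1.** *Let $T>0$. Suppose that $g\le f(w,\cdot)$ on $(0,\infty)$, that $g(T)=F(T)$, and that $g$ is differentiable at $T$ with $g''\ge-\kappa$ on $[T,\infty)$. Then $g'(T)=F'(T)$, and $w$ is $\varepsilon$-optimal on $[T,T+\sqrt{2\varepsilon/\kappa}]$.*

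*Proof.* The supporting line of $F$ at $T$ with slope $F'(T)$ lies above $g$ and touches it. It is therefore tangent to $g$. Taylor's theorem gives $F(T+t)-g(T+t)\le\kappa t^2/2$. ∎

**Theorem 3.2.** *For AdaBoost$_{\ell1}$ with $M$ examples, the worst-case size of a smallest $\varepsilon$-grid is $\Theta(\min\{\sqrt{L/\varepsilon},1/\varepsilon\})$.*

*Proof.* With variances taken under the Gibbs weights,
$$-\partial_T^2f(w,T)=\frac{\operatorname{var}_u(Aw)}{T^3}=\frac{\operatorname{var}_u(\log u)}{T}.\tag{5}$$
The second equality is a weighted form of the margin variance identity in [1].

Clearly $\operatorname{var}_u(Aw)\le1$. The examples with $\log(1/u_i)>L+s$ have total weight at most $e^{-s}$, so $\operatorname{var}_u(\log u)\le L^2+2L+2\le5L^2$. Apply Lemma 3.1 with $g=f(w,\cdot)$ for an optimal $w$. The octave $[T,2T]$ is covered by
$$O\Big(1+\sqrt{\min\{1/T,TL^2\}/\varepsilon}\Big)$$
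vectors. The square roots decay geometrically on both sides of $T=1/L$, and the total is $O(\sqrt{L/\varepsilon})$. Lemma 2.1(b) and (d) complete the upper bound.

For the lower bound, take $M-1$ positive examples, one negative example, and the two constant classifiers. A combination predicts a constant $x\in[-1,1]$. Put $\ell=\frac12\log(M-1)$. For $T\in[1/(2\ell),1/\ell]$, the optimum is $x=\ell T$, and the error of any $x$ is
$$T\log\cosh\big((x-\ell T)/T\big).$$
Since $\operatorname{arccosh}(e^s)\le s+\sqrt{2s}$, an $\varepsilon$-optimal $x$ satisfies $|x-\ell T|\le\varepsilon+\sqrt{2\varepsilon/\ell}$. Intervals of this radius around the grid points must cover $[1/2,1]$. ∎

In this example the optimum gives each class half of the Gibbs weight throughout the range, so $\operatorname{var}_u(\log u)$ stays of order $L^2$. Class imbalance alone produces the worst case.

### 3.3 Interpolation reduces $\log M$ to $\log\log M$

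Joint concavity lets us interpolate between solutions, and then only the curvature of $F$ matters. Algorithm 1 uses the classical bisection method for approximating a concave function; see Rote [15]. Adaptive cooling schedules [16] exploit the concavity of a free energy in a similar way, for a fixed energy function.

> **Algorithm 1: Cooling with interpolation.**
>
> **Input:** accuracy $\varepsilon$ and lowest temperature $T_0$. Put $\delta=\varepsilon/8$.
>
> Solve($T$): compute a $\delta$-optimal $w_T$ and its value $v_T=f(w_T,T)$.
>
> Refine($a,b$): put $c=(a+b)/2$ and call Solve($c$). If $v_c-(v_a+v_b)/2>2\delta$, call Refine($c,b$) and Refine($a,c$). Otherwise interpolate linearly between $w_a$ and $w_b$ on $[a,b]$.
>
> 1. Put $T=1/\varepsilon$ and call Solve($T$).
> 2. While $T>T_0$: call Solve($T/2$), call Refine($T/2,T$), and halve $T$.
>
> **Output:** the interpolated path, extended as a constant at both ends.

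**Lemma 3.2.** *The output is $\varepsilon$-optimal for all $T\ge T_0$, and for all $T\ge0$ if $T_0\le\varepsilon/(2R_{\max})$. The octave $[T,2T]$ uses $O(1+\sqrt{TF'(T)/\varepsilon})$ calls to Solve.*

*Proof.* Let $G=F(c)-(F(a)+F(b))/2$. If Refine stops, then $G\le3\delta$. By concavity, $F$ exceeds its chord by at most $2G$. Joint concavity of $f$ then bounds the interpolation error by $7\delta$. Lemma 2.1(b) handles the ends.

If Refine splits, then
$$\delta<G\le(b-a)(F'(a)-F'(b))/4.$$
The intervals at depth $k$ have length $2^{-k}T$ and disjoint interiors. So at most $\min\{2^k,\,2^{-k}TF'(T)/(4\delta)\}$ of them split. Summing over $k$ proves the count. ∎

**Theorem 3.3.** *For either entropy and $M\ge\varepsilon^{-20}$, the worst-case size of a smallest $\varepsilon$-basis is $\Theta(\min\{\sqrt{\Lambda/\varepsilon},1/\varepsilon\})$. The upper bound holds for all $M$.*

*Proof.* If $\Lambda\le1/\varepsilon$, the upper bound follows from Lemmas 3.2 and 2.1(c). Otherwise use Lemma 2.1(d).

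For the lower bound we first construct real-valued columns. Define
$$\pi_l=2^{-100^l}\ \ \text{(Shannon)},\qquad \pi_l=(200\cdot37^{p-1})^{-l}\ \ \text{(Tsallis)}.$$
Let $J$ be the largest integer with $\pi_J\ge M^{-1/2}$ and $J\le1/(600\varepsilon)$. Then $J=\Theta(\min\{\Lambda,1/\varepsilon\})$. Form groups $1,\dots,J$ of $\lceil\pi_lM\rceil$ examples, and put the rest in group $0$. Let $v_j$ equal $0$ on groups $l<j$ and $1+36(l-j)$ on groups $l\ge j$.

Put $\sigma=1/(120J)\ge5\varepsilon$. Choose $K\ge\frac13\sqrt{\sigma/(5\varepsilon)}$ points $P_k\in[1/3,2/3]$ with spacing at least $\sqrt{5\varepsilon/\sigma}$. Define
$$s_{j,k}=-\sigma\big[(3j+P_k^2)\mathbf 1+(3-2P_k)v_j\big]\in[-1,0]^M.$$
These columns implement the quadratic scoring rule: if $u^\top v_j=P$, then
$$u^\top s_{j,k}=\sigma\big[-3j+P^2-3P-(P-P_k)^2\big].\tag{6}$$

The Gibbs weights of $s_{j,k}$ are constant on groups and continuous in $T$. Under them, $u^\top v_j$ tends to $\langle v_j\rangle<1/3$ as $T\to\infty$, and to $\max v_j\ge1$ as $T\to0$. Choose $T_{j,k}$ at which $u^\top v_j=P_k$, and fix these weights $u$. Write $u[l]$ for the weight of group $l$. We claim that
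$$u[j+h]\le100^{-h}u[j]\qquad(h\ge1).\tag{7}$$

The groups below $j$ have total weight at least $1/3$. In the Shannon case $u\propto e^{\beta v_j}$ for some $\beta>0$. Comparing group $j$ with the lower groups gives $\pi_je^\beta\le2$. Hence
$$u[j+h]/u[j]\le2(\pi_{j+h}/\pi_j)(2/\pi_j)^{36h}\le100^{-h}.$$
In the Tsallis case $u\propto(\alpha+\beta v_j)_+^{p-1}$ with $\beta>0$. Here $\alpha>0$, because the lower groups have positive weight. The ratio is then at most $2(\pi_{j+h}/\pi_j)(1+36h)^{p-1}\le100^{-h}$. This proves (7), which gives $u[j]\ge P_k/2\ge1/6$.

Under $u$, the edge of $s_{j,k}$ exceeds that of every other column by at least $5\varepsilon$. For columns with the same $j$, this follows from (6). For the others, note that its own edge is at least $-\sigma(3j+2)$. A column with $j'>j$ has edge at most $-\sigma(3j+3)$. A column with $j'<j$ has $u^\top v_{j'}\ge6(j-j')$, so the same bound applies.

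We now pass to binary classifiers. For each $(j,k)$, fix a number of $+1$ entries in each group so that the group averages are within $\varepsilon/2$ of $s_{j,k}$. This is possible because every group has at least $\sqrt M\ge2/\varepsilon$ members. Include all sign vectors with these counts as the columns of *type* $(j,k)$.

Let $F_{j,k}=u^\top s_{j,k}+T_{j,k}R(u)$, with $R_q$ in the Tsallis case. Averaging all columns of the type shows that $F(T_{j,k})\ge F_{j,k}-\varepsilon/2$. If $w$ gives the type total weight $\omega$, substituting $u$ in (1) yields
$$f(w,T_{j,k})\le F_{j,k}+\varepsilon/2-5\varepsilon(1-\omega).$$
So $\varepsilon$-optimality forces $\omega\ge3/5$. Some member of any $\varepsilon$-basis must then give this type weight at least $3/5$, and no member can do so for two types. The basis has at least $JK=\Omega(\sqrt{J/\varepsilon})$ members. ∎

The lower bound allows arbitrary convex combinations of the stored solutions. In the worst case, re-optimizing over all of them saves only a constant factor over interpolating neighbors.

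### 3.4 Tsallis entropy does not benefit from interpolation

**Theorem 3.4.** *For fixed $q>1$ and $M\ge\varepsilon^{-20}$, the worst-case sizes of a smallest $\varepsilon$-grid and a smallest $\varepsilon$-basis are both $\Theta(\min\{\sqrt{L/\varepsilon},1/\varepsilon\})$.*

*Proof.* Every grid is a basis, so only the upper bound for grids remains. Let $(w,\varrho)$ be optimal at $T$.

For $T\le8$, let $g(t)$ be the expression in braces in (2) at temperature $t$, with $w$ and $\varrho$ fixed. Differentiation gives $|g''(t)|\le p(g'(T)+p-1)/T$ for $t\ge T$. By Lemma 3.1, an octave $[T,2T]$ with $T\le4$ needs $O(1+\sqrt{(TF'(T)+T)/\varepsilon})$ vectors.

For $T\ge4$, put $\varrho_0=\varrho-pT$. The normalization $\langle Mu\rangle=1$ forces $|\varrho_0|\le1$. Substituting $\varrho_0+pt$ in (2) gives the minorant
$$g(t)=\varrho_0+t-t\Big\langle\Big(1+\frac{\varrho_0-Aw}{pt}\Big)_+^p\Big\rangle .$$
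For $t\ge4$ the base lies in $[1/2,3/2]$, so $|g''(t)|=O(t^{-3})$. Such an octave needs $O(1+1/\sqrt{T\varepsilon})$ vectors. Summing and applying Lemma 2.1(b)–(d) finishes the proof. ∎

**Table 1.** Worst-case number of stored solutions, up to constants and capped at $1/\varepsilon$.

| Loss in primal | Entropy in dual | Grid search | Interpolation |
|---|---|---|---|
| exponential | Shannon | $\sqrt{\log M/\varepsilon}$ | $\sqrt{\log\log M/\varepsilon}$ |
| generalized hinge | Tsallis | $\sqrt{\log M/\varepsilon}$ | $\sqrt{\log M/\varepsilon}$ |

### 3.5 Cooling makes an optimal number of weak-learner calls

We return to Shannon entropy and implement Solve by AdaBoost-CG. As in [1], the weak learner returns a column of largest edge. Put
$$n(T_0)=\frac1{T_0\varepsilon}\sqrt{\frac{\min\{1,T_0L\}}{\varepsilon}}.$$

**Theorem 3.5.**

*(a) For $\varepsilon/(2L)\le T_0\le1$, Algorithm 1 makes $O(n(T_0))$ weak-learner calls. In particular, $O(L/\varepsilon^2)$ calls cover all $T\ge0$.*

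*(b) Let $M\ge\varepsilon^{-20}$ and $\varepsilon/L\le T_0\le1/100$. For some $A$, every set of columns that supports an $\varepsilon$-optimal vector at each $T\in[T_0,8T_0]$ has $\Omega(n(T_0))$ members.*

A call reveals one column, so (b) applies to every algorithm. Its proof combines (6) with a random matrix argument in the spirit of [5].

*Proof of (a).* The gradient of $f(\cdot,T)$ is the vector of edges, so AdaBoost-CG is the fully corrective Frank–Wolfe method. Along the segment from $w$ to $w'$, the second derivative is $-\operatorname{var}_u(A(w'-w))/T\ge-4/T$. For this curvature, the error after $k\ge1$ steps is at most $8/(T(k+2))$ [4, Theorem 1].

By Lemmas 3.2 and 2.1(c), the octave $[T,2T]$ therefore costs $O(n(T))$ calls. Since $n(2T)\le n(T)/\sqrt2$, the sum is $O(n(T_0))$. For the last claim take $T_0=\varepsilon/(2L)$. ∎

*Proof of (b).* Put $\ell=\min\{L/10,1/(20T_0)\}\ge5$ and $\sigma=2T_0\ell\le1/10$. Split the examples into a rare group of size $\lceil Me^{-\ell}\rceil$, with indicator $v$, and its complement. Both have at least $M^{0.9}$ members. Choose $K\ge\frac13\sqrt{\sigma/(5\varepsilon)}$ points $P_k$ as in Theorem 3.3, and let
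$$s_k=-\sigma\big[P_k^2\mathbf 1+(3-2P_k)v\big]\in[-1/2,0]^M.$$

The Gibbs weights of $s_k$ give the rare group weight $P_k$ at the temperature
$$T_k=\frac{\sigma(3-2P_k)}{\log\frac{P_k}{1-P_k}+\log\frac{1-\langle v\rangle}{\langle v\rangle}}.$$
The denominator lies in $[\ell-2,\ell+1]$, so $T_k\in[T_0,8T_0]$. Call these weights $u_k$, and put $F_k=u_k^\top s_k+T_kR(u_k)$. As in (6),
$$u_k^\top s_l\le u_k^\top s_k-5\varepsilon\qquad(l\ne k).\tag{8}$$

For each $k$, draw $\lceil8L/\varepsilon^2\rceil$ columns of type $k$, with independent sign entries and mean vector $s_k$. Then $N\le M$. By Hoeffding's inequality, with probability at least $1-2/M^2$, the average of every type is within $\varepsilon$ of its mean in all rows. On this event $F(T_k)\ge F_k-\varepsilon$.

Let $I$ be any set of at most $n_0=1/(5000T_0\varepsilon)$ columns of type $k$. Define
$$Z_i=\prod_{j\in I}\Big(1-5\varepsilon\,\frac{A_{ij}-s_k(i)}{1-s_k(i)^2}\Big)\ge0.$$
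This is a density of mean one. It lowers the mean of $A_{ij}$ by $5\varepsilon$ for $j\in I$ and leaves all other means unchanged. Moreover,
$$\mathbb EZ_i^2\le e^{50\varepsilon^2n_0}=e^{\varepsilon/(100T_0)}\le M^{0.01}.$$
Thus $\tilde Z_i=\min\{Z_i,M^{0.1}\}$ satisfies $\mathbb E(Z_i-\tilde Z_i)\le M^{-0.09}$.

Consider the averages of $\tilde Z_i$, $\tilde Z_i^2$ and $\tilde Z_iA_{ij}$ over either group. By Hoeffding's inequality, each is within $M^{-0.1}$ of its expectation, except with probability $2e^{-\Omega(M^{0.3})}$. Since $n_0\le LM^{0.1}$, there are only $e^{O(L^2M^{0.1})}$ choices of $k$, $I$ and $j$. We may therefore fix a matrix for which all these estimates hold, together with $F(T_k)\ge F_k-\varepsilon$ for all $k$.

Suppose that a set of columns contains at most $n_0$ members of some type $k$, and let $I$ consist of those members. Let $u$ give each group the same weight as $u_k$, distributed within the group in proportion to $\tilde Z_i$. Note that $M^{-0.09}\le\varepsilon^{1.8}$. By the estimates above and (8), every column in the set has edge at most
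$$u_k^\top s_k-5\varepsilon+O(\varepsilon^{1.8}).$$

By Jensen's inequality, the relative entropy within a group is at most $\log(\langle\tilde Z^2\rangle/\langle\tilde Z\rangle^2)$, with averages taken over that group. Hence
$$R(u)\le R(u_k)+\frac{\varepsilon}{100T_0}+O(\varepsilon^{1.8}).$$
Substituting $u$ in (1), every $w$ supported on the set has
$$f(w,T_k)\le F_k-4\varepsilon<F(T_k)-\varepsilon.$$
So the set must contain more than $n_0$ columns of each type. Finally, $Kn_0=\Omega(n(T_0))$. ∎

## 4 Discussion and Conclusion

The price of tuning the temperature depends on how far one cools. Over a fixed range $[T_0,8T_0]$ with $T_0\le1/100$, a pool of $n$ weak classifiers guarantees error $O(1/n)$ at a temperature known in advance, but only $\Theta(n^{-2/3})$ at all of them together. The extra factor in cost, $\sqrt{\min\{1,T_0\log M\}/\varepsilon}$, falls to a constant at $T_0=\varepsilon/\log M$. At that point the whole path comes within the optimal budget for margin maximization. Algorithm 1 is also nested in the sense that Shen and Li found lacking in AdaBoost-CG: lowering $T_0$ continues the same run.

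These are worst-case statements about the training objective, and they do not bound test error. The constants and the condition $M\ge\varepsilon^{-20}$ have not been optimized. Theorem 3.1 determines the exponent only up to a constant factor, and its construction repeats examples an enormous number of times. It remains open how many transitions are possible when $M$ is polynomial in $N$, and what replaces the exponent $3/2$ for decision stumps.
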